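\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}

\title[Optimal Filtering over All Rating Policies]{Optimal Filtering and Invariance over All Policies in a Gaussian Rating and Matchmaking System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A competitive platform pairs all of its players once per period and rates them while their skills drift.
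For autoregressive Gaussian skills and Gaussian outcomes, Nozawa optimized the gain and scale of an Elo rule in the mean-field limit and found that the resulting accuracy does not depend on the matching intensity.
We solve the filtering problem in the same model over all history-dependent rating and matchmaking policies.
First, a scalar fixed-point system gives a lower bound on the mean-square error of every player, at every time and population size.
In large populations, Bayes ratings attain the bound if and only if the schedule is locally tree-like.
Noisy rank matching has this property at every fixed intensity below one, with an error estimate that is uniform in time.
Second, tuned Elo is strictly suboptimal after two or more periods, but its long-run mean-field error is at most $8/7$ times the optimum.
Third, for Nozawa's matching rule and sorting cost, filtering and matching still separate in the large-population limit when arbitrary rating rules are allowed.
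\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Online games and other competitive platforms use ratings to choose opponents, and they use the resulting matches to revise the ratings.
Since skills change, old results lose their value and some estimation error always remains.
A designer would like to know how much of this error is unavoidable, how much is due to the rating algorithm, and how much is due to the choice of opponents.

Nozawa \cite{Nozawa2025} studies these questions for stationary Gaussian skills with persistence $\lambda$, where a match reveals a skill difference with noise of variance $\beta^2$.
Ratings follow a linear Elo update with an adjustable gain and scale.
The main theorem \cite[Theorem 3.3]{Nozawa2025} states that, in the mean-field limit, the best choice of these two parameters moves the skill--rating correlation from $r$ to
\begin{equation}
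\label{eq:Phi}
\Phi(r)=\lambda\sqrt{r^2+\frac{(1-r^2)^2}{\beta^2+2(1-r^2)}},
\end{equation}
whatever the intensity $\eta\in[0,1)$ of a Gaussian matching kernel.
This invariance principle leads to a long-run ceiling on accuracy, called the Red Queen effect, and to a separation of filtering from matching.

That theorem optimizes within one family of algorithms.
A platform can do more: it can reassess an old result after seeing how the opponent performed later, and it can select pairs using its whole record.
This paper removes the restrictions on both the rating rule and the matching rule, and works directly with a finite population.

The answer has a short description.
Think of the match in period $s$ as an observation of a player's own skill with noise variance $\beta^2+v_s$, where $v_s$ is the uncertainty about the opponent.
The map $\Phi$ results from taking $v_t$ to be the posterior variance given the observations at times $s<t$.
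The optimum over all policies results from conditioning on the observations at all times $s\ne t$ before the present.
We prove that no policy does better than this second system, and we identify the schedules that attain it.

The proofs rest on a representation of the posterior covariance as an average of products of the matchings, with positive weights that do not depend on the policy.
Matchmaking can then affect a posterior variance only by closing cycles of matches, and every cycle increases it.
The main probabilistic task is to show that rating-based matching closes few short cycles, although the ratings depend on the earlier matches.
Three longer estimates are proved in the Appendix.

\subsection{Related Literature}
The closest work is \cite{Nozawa2025}, from which we take the model, the matching rule and the design problem.
We also draw on three other lines of research.

\subsubsection*{Elo dynamics and changing skills.}
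Kinetic and Markov-chain analyses of Elo include \cite{JabinJunka,Aldous,OTZ}.
Tracking guarantees under changing skills are given in \cite{Zanetti} for Elo and in \cite{Araya} for estimators based on noisy differences.
For fixed skills and binary outcomes, \cite{Nozawa2026} shows how rating-based matching inflates the spread of Elo ratings.
Our question is the exact value of the best error when both the estimator and the schedule are free.

\subsubsection*{Bayesian ratings.}
Using later results to reinterpret earlier ones is the idea behind TrueSkill Through Time \cite{TTT} and Whole-History Rating \cite{Coulom}.
Online ratings are derived as approximations of a joint filter in \cite{SzczecinskiTihon,Duffield}.
Our optimal rating is the ordinary posterior mean; the contribution is the analysis of its error under adaptive matching.
For a random-matrix approach to Kalman filters with random measurements, see \cite{VakiliHassibi}.

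\subsubsection*{Walk sums, trees and switchings.}
Malioutov, Johnson and Willsky \cite{MJW} express Gaussian covariances as sums over walks.
They show that belief propagation retains only the backtracking closed walks, so that it underestimates variances when all walk weights are positive.
Our lower bound applies this idea with a player's entire skill path as one node.
We evaluate the tree sum by the classical excursion decomposition \cite{Woess}; see \cite{Watanabe} for recent work linking such sums to belief propagation.
Fixed points of words in independent uniform permutations are studied in \cite{Nica}.
Our matchings are neither independent nor uniform, and we treat them with a weighted form of the switching method \cite{MWW}.
The welfare bound uses Goblick's argument that a Gaussian source is best sent over a Gaussian channel without coding \cite{Goblick}.

\subsection{Summary of Contributions}
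Throughout, $0<\lambda<1$ and $\beta>0$, and each player has one match per period.
Skills and outcomes are Gaussian unless stated otherwise.

\begin{itemize}
\item \textbf{The optimal error over all policies.}
A system of $T$ scalar equations defines a number $p_T$ (Theorem~\ref{thm:reduction}).
After $T$ periods, no policy estimates any player's skill with mean-square error below $p_T$, and this value is attained as $N\to\infty$ (Theorem~\ref{thm:main}).
The lower bound extends to Bradley--Terry outcomes (Proposition~\ref{prop:binary}).

\item \textbf{The exact scope of invariance.}
Bayes ratings attain $p_T$ if and only if the schedule is locally tree-like.
For the matching rule of \cite{Nozawa2025} with intensities at most $\bar\eta<1$, the excess error is $O\bigl(\sqrt{\log N/(N(1-\bar\eta^2))}\bigr)$, uniformly in time (Theorem~\ref{thm:main}).
Invariance fails if players are paired with their exact neighbors in the ranking (Section~\ref{sec:examples}).

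\item \textbf{The long-run cost of using Elo.}
The mean-field error $e_T$ of tuned Elo exceeds $p_T$ for all $T\ge2$.
In the long run, $\frac78e_\infty\le p_\infty<e_\infty$, and $e_\infty-p_\infty\sim(1-\lambda^2)/8$ as $\lambda\uparrow1$ with $\beta$ fixed (Proposition~\ref{prop:longrun}).

\item \textbf{Separation for arbitrary rating rules.}
With the matching rule and sorting cost of \cite{Nozawa2025}, Bayes ratings and a myopic intensity maximize the limiting welfare over all rating rules and all adaptive intensities (Theorem~\ref{thm:separation}).
\end{itemize}

\section{Particle Model and Posterior Dynamics}
\label{sec:model}

There are $N\ge4$ players, with $N$ even.
We write $q:=1-\lambda^2$ and $b:=\beta^{-2}$.

\subsection{Microscopic Dynamics and Policies}

\paragraph{Skills and outcomes.}
The skill vector starts from $\rho_0\sim\Nor(0,I_N)$.
Skills and outcomes obey
\[
\rho_{i,t+1}=\lambda\rho_{i,t}+\sqrt q\,\xi_{i,t},
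\qquad
S_{ij,t}=\rho_{i,t}-\rho_{j,t}+\omega_{ij,t}.
\]
There is one outcome for each pair $i<j$ matched in period $t$.
The variables $\xi_{i,t}\sim\Nor(0,1)$ and $\omega_{ij,t}\sim\Nor(0,\beta^2)$ are independent of each other and of $\rho_0$.

\paragraph{Policies.}
The platform may use random draws that are independent of the skills and the outcome noise.
Let $\mathcal F_t$ be generated by its draws and by the outcomes before period $t$.
A \emph{policy} chooses in each period an $\mathcal F_t$-measurable rating vector $X_t\in\R^N$, and a perfect matching $M_t$ that is a function of $\mathcal F_t$ and fresh draws.
We write $M_t(i)$ for the opponent of $i$ and identify $M_t$ with its permutation matrix.
The \emph{Bayes ratings} and their error covariance are
\[
m_t:=\E[\rho_t\mid\mathcal F_t],\qquad P_t:=\Cov(\rho_t\mid\mathcal F_t).
\]

\begin{definition}[Noisy rank matching]
\label{def:rank}
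The platform first chooses, in any way available to a policy, a split of the players into halves $G_1,G_2$, an ordering of $G_2$, and numbers $(\mu_i)_{i\in G_1}$.
It then draws fresh independent $Z_i\sim\Nor(0,1)$, orders $G_1$ by the scores $Y_i=\mu_i+Z_i$, and pairs players of equal rank.
For such a matching in period $t$, set
\[
L_t:=\max_i\mu_i-\min_i\mu_i,
\qquad
\varepsilon_t:=\E\min\Bigl\{1,\frac{1+L_t\sqrt{\log N}}{N}\Bigr\}.
\]
\end{definition}

The finite-population rule of \cite[Section 2.1]{Nozawa2025} is a special case, which we call the \emph{$\eta$-rule}.
The split is uniformly random, $G_2$ is ordered by rating with ties broken at random, and
\begin{equation}
\label{eq:etarule}
\mu_i=\frac{\eta_t}{\sqrt{1-\eta_t^2}}\,\frac{X_{i,t}-\bar X_t}{\sigma_t},
\qquad\text{so that}\qquad
L_t\le\sqrt{\frac{2N}{1-\eta_t^2}}.
\end{equation}
Here $\bar X_t$ and $\sigma_t^2$ are the empirical mean and variance of the ratings, and $\mu=0$ if $\sigma_t=0$.
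We allow any ratings and any $\mathcal F_t$-measurable intensity $\eta_t\in[0,1)$.

\subsection{The Posterior Covariance}

Fix a horizon $T$.
A \emph{word} is a finite sequence of periods in $\{0,\dots,T-1\}$.
Repeatedly deleting pairs of equal adjacent letters turns it into a unique \emph{reduced} word.
Let $\Gamma_T$ be the set of reduced words, which is the free product of $T$ copies of $\mathbb Z/2$.
Write $\emptyset$ for the empty word and $|w|$ for the length of $w$.
For $w=(t_1,\dots,t_n)$ put $M_w:=M_{t_1}\cdots M_{t_n}$.
Thus $(M_w)_{ii}=1$ if following opponents from $i$ in periods $t_1,\dots,t_n$ leads back to $i$, and $(M_w)_{ii}=0$ otherwise.

\begin{proposition}[Expansion in Matchings]
\label{prop:expansion}
There are weights $a_T(w)>0$, depending only on $w,T,\lambda,\beta$, such that under every policy the law of $\rho_T$ given $\mathcal F_T$ is Gaussian with covariance
\begin{equation}
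\label{eq:expansion}
P_T=\sum_{w\in\Gamma_T}a_T(w)M_w .
\end{equation}
They satisfy $\sum_w a_T(w)=1$ and
\begin{equation}
\label{eq:c0}
\sum_w|w|^3a_T(w)\le c_0:=6\Bigl(1+\frac{1+\lambda}{(1-\lambda)\beta^2}\Bigr)^4 .
\end{equation}
\end{proposition}

\begin{proof}
The case $T=0$ is trivial, so let $T\ge1$.

\medskip
\noindent\textbf{Step 1 (Posterior precision).}
Let $Q$ be the inverse of $(\lambda^{|s-t|})_{0\le s,t\le T}$.
It is tridiagonal, with off-diagonal entries $-\lambda/q$.
Its diagonal entries are $1/q$ at the two ends and $(1+\lambda^2)/q$ elsewhere.
Its row sums are therefore at least $\alpha:=(1-\lambda)/(1+\lambda)$.
Let $D_t$ be the matrix of the same size with a single nonzero entry $1$ at $(t,t)$, and let $D:=\sum_{t<T}D_t$.

Fix the platform's draws.
The joint density of $(\rho_0,\dots,\rho_T)$ and the outcomes before $T$ is proportional to the prior density times one factor $\exp(-b(S_{ij,t}-\rho_{i,t}+\rho_{j,t})^2/2)$ per match.
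The matchings are functions of the outcomes, so they are constant once we condition on $\mathcal F_T$.
Hence the posterior of the skill path is Gaussian with precision
\begin{equation}
\label{eq:H}
H=Q\otimes I+b\sum_{t<T}D_t\otimes(I-M_t).
\end{equation}

\medskip
\noindent\textbf{Step 2 (A positive series).}
The matrix $Q+bD$ is irreducible and strictly diagonally dominant, with nonpositive off-diagonal entries.
So $A:=(Q+bD)^{-1}$ has positive entries.
They are at most $1$ because $0\preceq A\preceq Q^{-1}$.
Entrywise,
\[
\mathbf 1=AQ\mathbf 1+bAD\mathbf 1\ge(\alpha+b)AD\mathbf 1 .
\]
Thus $bAD$ has row sums at most $\vartheta:=b/(\alpha+b)<1$, and the entries of $(bAD)^nA$ are at most $\vartheta^n$.
It follows that the Neumann series
\begin{equation}
\label{eq:neumann}
H^{-1}=\sum_{n\ge0}\ \sum_{t_1,\dots,t_n<T}\bigl(b^nAD_{t_1}A\cdots D_{t_n}A\bigr)\otimes M_{t_1}\cdots M_{t_n}
\end{equation}
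converges absolutely.
Let $a_T(w)$ be the sum of the $(T,T)$ entries of the bracketed matrices over all words that reduce to $w$.
It is positive, and \eqref{eq:expansion} follows from $M_t^2=I$.
The weights sum to $((A^{-1}-bD)^{-1})_{TT}=(Q^{-1})_{TT}=1$.
Finally, $\sum_w|w|^3a_T(w)\le\sum_n n^3\vartheta^n\le6(1-\vartheta)^{-4}=c_0$.
\end{proof}

\subsection{Scalar Reduction and Gaussian Closure}

We now compute the weight of the empty word.
Let $(\bar\rho_t)$ be the skill path of a single player.
For $v\in[0,\infty)^T$, consider observations $O_s=\bar\rho_s+\sqrt{\beta^2+v_s}\,\zeta_s$ for $0\le s<T$, with independent standard normal $\zeta_s$.
For $0\le t\le T$ define
\begin{equation}
\label{eq:Theta}
\Theta_t(v):=\Var(\bar\rho_t\mid O_s:s<T,\ s\ne t)
=\Bigl[\Bigl(Q+\sum_{s<T,\,s\ne t}\frac{D_s}{\beta^2+v_s}\Bigr)^{-1}\Bigr]_{tt}.
\end{equation}
Each $\Theta_t$ is continuous, nondecreasing in every coordinate, and takes values in $(0,1]$.

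\begin{theorem}[Scalar Reduction]
\label{thm:reduction}
For $T\ge1$, the system
\begin{equation}
\label{eq:system}
v_t=\Theta_t(v),\qquad 0\le t<T,
\end{equation}
has a unique solution in $[0,\infty)^T$, and iteration from $v=0$ increases to it.
At this solution,
\[
p_T:=\Theta_T(v)=a_T(\emptyset).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1 (Existence and uniqueness).}
Put $v^{(-1)}=0$ and $v^{(h)}_t=\Theta_t(v^{(h-1)})$ for $h\ge0$ and $t<T$.
These vectors increase and are bounded, so they converge to a solution.
For uniqueness, use the least-squares formula
\[
\Theta_t(v)=\min_{(c_s)}\Bigl\{\Var\Bigl(\bar\rho_t-\sum_{s\ne t}c_s\bar\rho_s\Bigr)+\sum_{s\ne t}c_s^2(\beta^2+v_s)\Bigr\}.
\]
Let $v,v'$ be solutions, and suppose that $k:=\max_t(\beta^2+v_t)/(\beta^2+v_t')>1$.
The formula gives $v_t\le kv_t'$, so $\beta^2+v_t<k(\beta^2+v'_t)$ for all $t$, a contradiction.
Hence $v\le v'$, and $v=v'$ by symmetry.

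\medskip
\noindent\textbf{Step 2 (Excursions on the tree).}
Join each $w\in\Gamma_T$ to the reduction of $wt$ by an edge labeled $t$.
This gives a tree with one edge of each label at every vertex.
Words are walks from $\emptyset$, and a word reduces to $\emptyset$ exactly when its walk is closed.
Give each walk the bracketed matrix weight in \eqref{eq:neumann}.

Let $\Omega^{t,h}$ be the total weight of the closed walks that stay within distance $h$ of $\emptyset$ and avoid the edge labeled $t$ at $\emptyset$.
For $t=T$ no edge is excluded.
Put $\gamma^h_t:=(\Omega^{t,h})_{tt}$ and $\gamma_t^{-1}:=0$.
A nonempty walk counted in $\Omega^{t,h}$ crosses an edge labeled $s\ne t$, makes a closed walk beyond that edge, crosses back, and continues as another walk counted in $\Omega^{t,h}$.
Since $D_s\Omega^{s,h-1}D_s=\gamma_s^{h-1}D_s$, we obtain
\[
\Omega^{t,h}=A+A\Bigl(b^2\sum_{s<T,\,s\ne t}\gamma_s^{h-1}D_s\Bigr)\Omega^{t,h}.
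\]
Equivalently,
\begin{equation}
\label{eq:Omega}
(\Omega^{t,h})^{-1}=Q+b\,\mathbf 1_{\{t<T\}}D_t+\sum_{s<T,\,s\ne t}(b-b^2\gamma_s^{h-1})D_s .
\end{equation}

We claim that $\gamma_t^h=v_t^{(h)}/(1+bv_t^{(h)})$ for $t<T$.
This holds for $h=-1$.
If it holds for $h-1$, then $b-b^2\gamma_s^{h-1}=1/(\beta^2+v_s^{(h-1)})$.
For $t<T$, the matrix \eqref{eq:Omega} is then the matrix inverted in \eqref{eq:Theta} plus $bD_t$, and the Sherman--Morrison formula gives the claim for $h$.
Taking $t=T$ in \eqref{eq:Omega} now gives $\gamma_T^h=\Theta_T(v^{(h-1)})$.
As $h\to\infty$, the left side increases to $a_T(\emptyset)$.
\end{proof}

We set $p_0:=1$ and $r_T^*:=\sqrt{1-p_T}$.

\paragraph{Forward--backward form.}
At the solution of \eqref{eq:system}, let $f_t:=\Var(\bar\rho_t\mid O_s:s<t)$ and $g_t:=\Var(\bar\rho_t\mid O_s:t<s<T)$.
One step of the scalar Kalman filter is the map
\[
\psi(x,y):=q+\lambda^2\frac{x(\beta^2+y)}{x+\beta^2+y},
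\]
which is strictly increasing in each positive argument.
The skill path is reversible, and its past and future are independent given its present.
Therefore
\begin{equation}
\label{eq:fb}
f_0=g_{T-1}=1,\qquad
f_{t+1}=\psi(f_t,v_t),\qquad
g_{t-1}=\psi(g_t,v_t),\qquad
\frac1{v_t}=\frac1{f_t}+\frac1{g_t}-1 .
\end{equation}
Write $\phi(x):=\psi(x,x)$.
Since $v_{T-1}=f_{T-1}$, we have $p_T=f_T=\phi(f_{T-1})$.

By \eqref{eq:Phi}, $1-\Phi(r)^2=\phi(1-r^2)$.
The mean-field error $1-r_t^2$ of the tuned Elo rule of \cite{Nozawa2025} is thus
\[
e_0=1,\qquad e_{t+1}=\phi(e_t).
\]
This is the forward recursion in \eqref{eq:fb} with every $g_t$ replaced by $1$.

\begin{definition}[Locally tree-like schedules]
A sequence of policies, indexed by $N\to\infty$, is \emph{locally tree-like up to $T$} if $N^{-1}\E\tr M_w\to0$ for every $w\in\Gamma_T\setminus\{\emptyset\}$.
\end{definition}

In words, a vanishing fraction of the players lie on a cycle of matches of any given length, where a rematch is a cycle of length two.
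For such schedules the population of Bayes ratings becomes Gaussian, however the pairs are selected.
Below, $W_2$ is the quadratic Wasserstein distance.

\begin{proposition}[Gaussian Closure]
\label{prop:closure}
If the policies are locally tree-like up to $T$, then the empirical law of $(m_{j,T})_{j\le N}$ converges in $W_2$, in probability, to $\Nor(0,1-p_T)$.
\end{proposition}

\begin{proof}
By \eqref{eq:expansion}, Theorem~\ref{thm:reduction} and dominated convergence, $N^{-1}\sum_j\E|(P_T)_{jj}-p_T|\to0$.
The skills $\rho_{j,T}$ are independent standard normal variables under every policy.
Apply the $L^1$ law of large numbers to $\exp(\mathrm iu\rho_{j,T})$ and to $\rho_{j,T}^2$, and take conditional expectations given $\mathcal F_T$.
For each real $u$ this gives, in $L^1$,
\[
\frac1N\sum_j\exp\Bigl(\mathrm ium_{j,T}-\frac{u^2}2(P_T)_{jj}\Bigr)\to\exp\Bigl(-\frac{u^2}2\Bigr),
\qquad
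\frac1N\sum_j\bigl(m_{j,T}^2+(P_T)_{jj}\bigr)\to1 .
\]
We may replace $(P_T)_{jj}$ by $p_T$.
Every subsequence then has a further subsequence along which, almost surely, the second moment and the characteristic function at all rational $u$ converge to those of $\Nor(0,1-p_T)$.
This implies convergence in $W_2$.
\end{proof}

\section{Optimal Control and Asymptotic Analysis}
\label{sec:analysis}

We first optimize accuracy, then study its long-run limit, and finally include the cost of sorting.

\subsection{Optimal Filtering and the Invariance Principle}

Let $\mathcal E_T^N:=N^{-1}\E|\rho_T-m_T|^2$ be the average error of the Bayes ratings.
It is the least average error that any rating can have on the given schedule.
We need the following estimate, which is proved in Appendix~\ref{app:cycles}.

\begin{lemma}[Few short cycles]
\label{lem:cycles}
If all periods before $T$ use noisy rank matching, then
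\[
N^{-1}\E\tr M_w\le12|w|^3\max_{t<T}\varepsilon_t
\qquad\text{for every }w\in\Gamma_T\setminus\{\emptyset\}.
\]
\end{lemma}

\begin{theorem}[Optimal Filtering and Invariance over All Policies]
\label{thm:main}
Let $\lambda\in(0,1)$, $\beta>0$ and $T\ge1$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Lower bound.} For every even $N\ge4$, every policy and every player $i$, we have $(P_T)_{ii}\ge p_T$ almost surely. Hence
\[
\E(\rho_{i,T}-X_{i,T})^2\ge p_T,\qquad \Corr(\rho_{i,T},X_{i,T})\le r_T^*,
\]
the latter whenever the correlation is defined.

\item \emph{Attainment.} Along a sequence of policies, $\mathcal E_T^N\to p_T$ if and only if the sequence is locally tree-like up to $T$.

\item \emph{Invariance.} If all periods before $T$ use noisy rank matching, then
\[
0\le\mathcal E_T^N-p_T\le12c_0\max_{t<T}\varepsilon_t ,
\]
where $c_0$ is given by \eqref{eq:c0}.
In particular, for the $\eta$-rule driven by arbitrary ratings and intensities $\eta_t\le\bar\eta<1$,
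\[
\sup_{T\ge1}\,\bigl|\mathcal E_T^N-p_T\bigr|\le24c_0\sqrt{\frac{\log N}{N(1-\bar\eta^2)}} .
\]

\item \emph{Comparison with tuned Elo.} We have $p_1=e_1$, and $p_T<e_T$ for $T\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1 (Lower bound and attainment).}
By Proposition~\ref{prop:expansion} and Theorem~\ref{thm:reduction},
\begin{equation}
\label{eq:excess}
(P_T)_{ii}=p_T+\sum_{w\ne\emptyset}a_T(w)(M_w)_{ii},
\qquad
\mathcal E^N_T=p_T+\sum_{w\ne\emptyset}a_T(w)\frac{\E\tr M_w}{N}.
\end{equation}
All terms are nonnegative, which gives the variance and error bounds in (i).
The correlation bound follows from $\Cov(\rho_{i,T},X_{i,T})=\Cov(m_{i,T},X_{i,T})$ and $\Var(m_{i,T})\le1-p_T$.
The weights are positive, summable and independent of $N$, and $0\le N^{-1}\tr M_w\le1$.
This gives (ii).

\medskip
\noindent\textbf{Step 2 (Invariance).}
Insert Lemma~\ref{lem:cycles} into \eqref{eq:excess} and use \eqref{eq:c0}.
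For the $\eta$-rule, \eqref{eq:etarule} and $N\ge4$ give $\varepsilon_t\le2\sqrt{\log N/(N(1-\bar\eta^2))}$.

\medskip
\noindent\textbf{Step 3 (Comparison).}
Clearly $p_1=\phi(1)=e_1$.
Let $T\ge2$.
In \eqref{eq:fb} we have $g_t\le1$ for all $t$ and $g_0\le\psi(1,1)<1$.
Hence $v_t\le f_t$ and $v_0<1$.
It follows that $f_1<e_1$, and then $f_{t+1}\le\phi(f_t)<\phi(e_t)=e_{t+1}$ for $1\le t<T$ by induction.
\end{proof}

\begin{remark}[A small perturbation suffices]
\label{rem:jitter}
Suppose that $G_1$ is ordered by Bayes rating plus Gaussian noise of standard deviation $s_N$, so that $\mu_i=m_{i,t}/s_N$.
Jensen's inequality gives $\E\max_i(\pm m_{i,t})\le\E\max_i\rho_{i,t}\le\sqrt{2\log N}$.
Thus $\varepsilon_t\le(1+3s_N^{-1}\log N)/N$.
The excess error is $O(\log N/N)$ for fixed noise, and it vanishes uniformly in time whenever $Ns_N/\log N\to\infty$.
\end{remark}

The lower bound extends beyond Gaussian outcomes, by the Cram\'er--Rao argument applied to the posterior.

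\begin{proposition}[Other Outcome Models]
\label{prop:binary}
Suppose instead that each outcome is drawn, independently given the skills and pairs, from a positive density $\ell(\,\cdot\mid\rho_{i,t}-\rho_{j,t})$ with respect to a fixed measure.
Assume that $x\mapsto\log\ell(S\mid x)$ is $C^2$ and $0\le-\partial_x^2\log\ell(S\mid x)\le\beta^{-2}$ for all $S,x$.
Then Theorem~\ref{thm:main}(i) remains true.
In particular, it holds with $\beta=2$ for the Bradley--Terry win probability $1/(1+\exp(-x))$.
\end{proposition}

\begin{proof}
Condition on $\mathcal F_T$.
The skill path $\rho$ has density proportional to $\exp(-U)$, where $Q\otimes I\preceq\nabla^2U\preceq H$ and $H$ is given by \eqref{eq:H}.
This density has Gaussian tails, and $\nabla U$ grows at most linearly.
Integration by parts gives $\Cov(\rho,\nabla U)=I$ and $\Cov(\nabla U)=\E\nabla^2U\preceq H$.
Hence
\[
0\preceq\Cov(\rho-H^{-1}\nabla U)\preceq\Cov(\rho)-H^{-1}.
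\]
The time-$T$ diagonal entries of $H^{-1}$ are at least $p_T$ for every sequence of matchings, by \eqref{eq:neumann} and Theorem~\ref{thm:reduction}.
\end{proof}

\subsection{Long-Run Accuracy and the Red Queen Effect}

Since $\phi$ is increasing and $\phi(1)<1$, the Elo errors $e_t$ decrease to a fixed point $e_\infty$ of $\phi$.
We compare it with the optimum.

\begin{proposition}[The Long-Run Ceiling]
\label{prop:longrun}
The sequence $p_T$ is nonincreasing.
For all $\lambda\in(0,1)$ and $\beta>0$, its limit satisfies
\begin{equation}
\label{eq:gap}
0<e_\infty-p_\infty\le\frac{\lambda^2(1-\lambda^2)}4\le\frac{e_\infty}8 .
\end{equation}
For fixed $\beta$, we have $(e_\infty-p_\infty)/(1-\lambda^2)\to1/8$ as $\lambda\uparrow1$.
\end{proposition}

\begin{proof}
\textbf{Step 1 (Monotonicity and strictness).}
After a time shift, the system with horizon $T+1$ is the system with horizon $T$ and one additional observation.
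An additional observation can only reduce the variances \eqref{eq:Theta}.
By induction, the shifted iterates $v^{(h)}$ for horizon $T+1$ are at most those for horizon $T$.
Hence $p_{T+1}\le p_T$.

For $T\ge2$ we have $f_{T-2}\le e_{T-2}$ and $g_{T-2}\le\psi(1,1)=e_1<1$.
The last two forward steps of \eqref{eq:fb} give, as $T\to\infty$,
\[
p_\infty\le\phi\Bigl(\psi\bigl(e_\infty,(e_\infty^{-1}+e_1^{-1}-1)^{-1}\bigr)\Bigr)<\phi(\phi(e_\infty))=e_\infty .
\]

\medskip
\noindent\textbf{Step 2 (A lower barrier).}
The function
\[
x-\psi(x,x/2)=\frac{\lambda^2x^2}{\beta^2+3x/2}-q(1-x)
\]
is strictly increasing on $[0,1]$ and has a unique zero $f\in(0,1)$.
For a given horizon, let $x$ be the smallest of the numbers $f_t,g_t$ with $0\le t<T$.
By \eqref{eq:fb}, every $v_t$ is at least $x/2$.
Each of these $f_t,g_t$ is either $1$ or is obtained from another one by $\psi(\cdot,v_s)$, so it is at least $\psi(x,x/2)$.
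Thus $x\ge\psi(x,x/2)$, which means $x\ge f$.
In particular $p_T=\phi(f_{T-1})\ge\phi(f)$.

\medskip
\noindent\textbf{Step 3 (Size of the gap).}
Write $e=e_\infty$ and $c=\lambda^2/q$.
The equations for $e$ and $f$ are
\begin{equation}
\label{eq:ef}
ce^2=(1-e)(\beta^2+2e),\qquad cf^2=(1-f)(\beta^2+\tfrac32f).
\end{equation}
Divide them by $e(1-e)$ and $f(1-f)$ respectively, and subtract:
\[
(e-f)\Bigl[\frac{c}{(1-e)(1-f)}+\frac{\beta^2}{ef}\Bigr]=\frac12 .
\]
Since $e,f\ge q$, both $1-e$ and $1-f$ are at most $\lambda^2$.
So the first term in the bracket is at least $1/q$, and \eqref{eq:ef} gives $e^2\le q(\beta^2+2e)$ and $f^2\le q(\beta^2+2f)$.
With
\[
z:=\frac{\beta^4}{(\beta^2+2e)(\beta^2+2f)}\le1,
\]
the second term is at least $\sqrt z/q\ge z/q$.
Hence $0<e-f\le q/(2(1+z))$.
Now $\phi(x)=q+\lambda^2\bigl[\frac x2+\frac{\beta^2}4-\frac{\beta^4}{4(\beta^2+2x)}\bigr]$, so
\[
e-p_\infty\le\phi(e)-\phi(f)=\tfrac12\lambda^2(1+z)(e-f)\le\tfrac14\lambda^2q .
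\]
Finally, $e=\phi(e)\ge q+\lambda^2e/2$ gives $\lambda^2q/4\le\lambda^2(2-\lambda^2)e/8\le e/8$.
The limit as $\lambda\uparrow1$ is computed in Appendix~\ref{app:slow}.
\end{proof}

\begin{remark}[Interpretation]
The long-run ceiling on accuracy is $\sqrt{1-p_\infty}$, which lies strictly above the fixed point of $\Phi$.
Still, at least seven eighths of the long-run error of tuned Elo remains under every rating algorithm and every schedule.
\end{remark}

\subsection{Optimal Control Strategy}

As in \cite{Nozawa2025}, let the sorting cost $C:[0,1)\to[0,\infty)$ be convex and nondecreasing, with $C(0)=0$ and $C(\eta)\to\infty$ as $\eta\uparrow1$.
Put $V(r):=\max_{0\le\eta<1}\{\eta r^2-C(\eta)\}$.
Since the cost is a function of $\eta$, we now consider the class $\Pi_N$ of policies that match by the $\eta$-rule, with arbitrary ratings and adaptive intensities.
For $\delta\in(0,1)$, welfare is
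\[
J_N(\pi):=\sum_{t\ge0}\delta^t\bigl(u_t-\E C(\eta_t)\bigr),
\qquad
u_t:=\frac1N\sum_i\E[\rho_{i,t}\rho_{M_t(i),t}].
\]
This is the finite-population form of the objective in \cite{Nozawa2025}, where Gaussian ratings give $u_t=\eta_tr_t^2$.
That identity is not available in $\Pi_N$.
We must rule out the possibility that distorting the ratings produces closer matches at the same cost.
The next lemma, proved in Appendix~\ref{app:rank}, does this.
Let $\chi(\kappa):=\sqrt{\kappa/(1+\kappa)}$, a concave increasing function on $[0,\infty)$.

\begin{lemma}[Limit on sorting]
\label{lem:rank}
Let $r>0$.
For each $n$, let $x,x',\mu\in\R^n$ be deterministic.
Suppose that the empirical laws of $x$ and $x'$ converge to $\Nor(0,r^2)$ in $W_2$, and that $\kappa_n:=|\mu|^2/n$ is bounded.
Let $R_i$ be the rank of $Y_i=\mu_i+Z_i$, with independent standard normal $Z_i$.
Then
\[
\frac1n\sum_i\E\bigl[x_ix'_{R_i}\bigr]\le r^2\chi(\kappa_n)+o(1).
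\]
\end{lemma}

\begin{theorem}[Separation over All Rating Rules]
\label{thm:separation}
We have
\[
\lim_{N\to\infty}\ \sup_{\pi\in\Pi_N}J_N(\pi)=\sum_{t\ge0}\delta^tV(r_t^*).
\]
The following policy attains the limit.
\begin{enumerate}
\item \emph{Filtering:} use the Bayes ratings $X_t=m_t$.
\item \emph{Matching:} use a maximizer $\eta_t^*$ of $\eta(r_t^*)^2-C(\eta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1 (Reduction to Bayes ratings).}
Always $|u_t|\le1$, and a policy with $\eta_t\equiv0$ has $J_N\ge-1/(1-\delta)$.
Any policy at least this good satisfies $\E C(\eta_t)\le2\delta^{-t}/(1-\delta)$.
It therefore suffices to consider sequences of policies for which each $\eta_t$ is tight in $[0,1)$.
The stated policy is one of these.
For such a sequence, \eqref{eq:etarule} gives $\varepsilon_t\to0$ for each $t$.
By Lemma~\ref{lem:cycles}, it is locally tree-like up to every horizon.

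We have $u_0=0=V(r_0^*)$.
Fix $t\ge1$, and write $r=r_t^*>0$, $m=m_t$ and $n=N/2$.
Since $M_t$ is independent of $\rho_t$ given $\mathcal F_t$,
\begin{equation}
\label{eq:utility}
u_t=\frac1N\E[m^\top M_tm]+\frac1N\E\tr(P_tM_t)
=\E\Bigl[\frac1n\sum_{i\in G_1}m_im_{M_t(i)}\Bigr]+o(1).
\end{equation}
Indeed, $P_tM_t=\sum_{w\in\Gamma_t}a_t(w)M_{wt}$, and each $wt$ is a nonempty reduced word in $\Gamma_{t+1}$.
The last average in \eqref{eq:utility} is bounded in absolute value by $|m|^2/N\le\E[|\rho_t|^2/N\mid\mathcal F_t]$.
It is thus bounded in $L^2$ and uniformly integrable.

The empirical laws of $m$ on $G_1$ and on $G_2$ both converge in $W_2$, in probability, to $\Nor(0,r^2)$.
Weak convergence follows from Proposition~\ref{prop:closure}, because the split is uniform.
It implies that each second moment is asymptotically at least $r^2$.
The average of the two tends to $r^2$, so both do.

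\medskip
\noindent\textbf{Step 2 (Upper bound).}
Let $\kappa_n=n^{-1}\sum_{i\in G_1}\mu_i^2$.
By \eqref{eq:etarule}, $\E[\kappa_n\mid\mathcal F_t]\le\eta_t^2/(1-\eta_t^2)$, so $\kappa_n$ is tight.
Condition on $\mathcal F_t$, the split and the ordering of $G_2$.
Apply Lemma~\ref{lem:rank}, with $x$ the values of $m$ on $G_1$ and $x'$ its values on $G_2$ in the chosen order.
The lemma holds for all deterministic sequences.
Its error is therefore uniformly small when $\kappa_n$ is bounded, $n$ is large and the two $W_2$ distances are small.
Uniform integrability and Jensen's inequality now give
\[
u_t\le r^2\,\E\chi(\kappa_n)+o(1)\le r^2\,\E\eta_t+o(1).
\]
Hence $\limsup_N(u_t-\E C(\eta_t))\le V(r)$.
These terms are at most $1$, so the bound can be summed against $\delta^t$.

\medskip
\noindent\textbf{Step 3 (Attainment).}
Under the stated policy, write $\eta=\eta_t^*$.
Then $\sigma_t\to r$ in probability, and when $\sigma_t>0$ the group $G_1$ is ordered by $\widetilde Y_i=\eta m_i+\sqrt{1-\eta^2}\,\sigma_tZ_i$.
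The $Z_i$ are independent of $m$ and of the split.
So the empirical law of $(m_i,Z_i)_{i\in G_1}$ converges in $W_2$, in probability, to $\Nor(0,r^2)\otimes\Nor(0,1)$.
Consequently $n^{-1}\sum_{G_1}m_i\widetilde Y_i\to\eta r^2$, and the empirical law of $\widetilde Y$ converges in $W_2$ to $\Nor(0,r^2)$.
Pairing by rank is the optimal $W_2$ coupling on the line, so
\[
\frac1n\sum_{i\in G_1}\bigl(\widetilde Y_i-m_{M_t(i)}\bigr)^2\to0
\quad\text{in probability}.
\]
By \eqref{eq:utility}, Cauchy--Schwarz and uniform integrability, $u_t\to\eta r^2$.
Since $C(\eta_t^*)\le1$, dominated convergence in $t$ completes the proof.
\end{proof}

The optimal welfare in \cite{Nozawa2025} is $\sum_t\delta^tV(\sqrt{1-e_t})$.
The function $V$ is nondecreasing, and strictly increasing where it is positive.
By Theorem~\ref{thm:main}(iv), the value above is strictly larger whenever $V(r_t^*)>0$ for some $t\ge2$.

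\section{Explicit Examples}
\label{sec:examples}

\subsection{Two Periods}
For $T=2$, the solution of \eqref{eq:system} has $v_0=v_1=v$, where $v=1-\lambda^2/(1+\beta^2+v)$.
Thus
\[
v=\tfrac12\Bigl(\sqrt{\beta^4+4\beta^2+4q}-\beta^2\Bigr),\qquad p_2=\phi(v).
\]
For $\lambda^2=0.99$ and $\beta=1/2$, this gives $v=2/5$ and $p_2\approx0.255$, against $e_2\approx0.338$.
As $\lambda\uparrow1$ and $\beta\downarrow0$ we have $p_2\to0$, whereas $e_2\ge1/4$ because $\phi(x)\ge x/2$ on $[0,1]$.
The ratio $e_2/p_2$ is therefore unbounded, and the factor $8/7$ applies only in the long run.

\subsection{Failure of Invariance under Exact Sorting}
After period $0$, two opponents $i<j$ have Bayes ratings $\pm\lambda S_{ij,0}/(\beta^2+2)$.
If the players are labeled by rank, then $M_0$ is the reflection $k\mapsto N+1-k$.
Suppose that period $1$ pairs ranks $1$ and $2$, ranks $3$ and $4$, and so on.
The reflection preserves this pairing, so $M_0$ and $M_1$ commute and $M_{(0,1,0,1)}=I$.
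By \eqref{eq:excess},
\[
\mathcal E_2^N\ge p_2+a_2\bigl((0,1,0,1)\bigr)\qquad\text{for every }N .
\]
Exact sorting thus incurs a loss that does not vanish in large populations.
This pairing is the zero-noise limit of Definition~\ref{def:rank}, with the split into odd and even ranks.
By Remark~\ref{rem:jitter}, noise of size $s_N\gg\log N/N$ removes the loss.

\section{Conclusion}

We have determined the best large-population accuracy of a Gaussian rating system with drifting skills over all rating and matchmaking policies.
The three conclusions of \cite{Nozawa2025} take the following form.

\begin{enumerate}
\item \emph{Ceiling.} The least attainable error is $p_T$. It is below the mean-field error of tuned Elo for $T\ge2$, by at most one eighth of that error in the long run.
\item \emph{Invariance.} All locally tree-like schedules attain $p_T$, and no others do.
\item \emph{Separation.} Under the $\eta$-rule, Bayes ratings with a myopic intensity are asymptotically optimal for welfare.
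\end{enumerate}

We do not claim that $8/7$ is the best constant, or that the bound of Proposition~\ref{prop:binary} is attained for binary outcomes.
With binary outcomes the information in a match depends on the skill gap, and finding the optimal schedule is a natural next problem.

\appendix

\section{Detailed Derivations}

\subsection{Counting Short Cycles (Proof of Lemma~\ref{lem:cycles})}
\label{app:cycles}

Let $u=(t_1,\dots,t_\ell)$ be a reduced word with $\ell\ge2$.
Say that $x_0$ \emph{starts a $u$-cycle} if the walk $x_j=M_{t_j}(x_{j-1})$ has $x_\ell=x_0$ and $x_0,\dots,x_{\ell-1}$ are distinct.
In that case $t_\ell\ne t_1$, and the cycle consists of $\ell$ distinct matches.
With $t=\max_jt_j$, we first prove
\begin{equation}
\label{eq:cyclecount}
\E\,\#\{x_0:\ x_0\text{ starts a $u$-cycle}\}\le24\,\ell N\varepsilon_t .
\end{equation}

\medskip
\noindent\textbf{Step 1 (Setup).}
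Rotating $u$ does not change the count, so assume that $t_1=t$.
Condition on all choices made before the noises $Z_i$ of period $t$ are drawn.
The matchings that occur in $u$ are then functions of the score vector $Y$, whose coordinates are almost surely distinct.
One of $x_0,x_1$ lies in $G_1$.
If it is $x_1$, then $x_1$ starts a cycle for the word $(t_1,t_\ell,\dots,t_2)$.
It is therefore enough to bound the number of starting points in $G_1$ for every such word, and to multiply by two.

\medskip
\noindent\textbf{Step 2 (Switching).}
Fix $i\in G_1$.
Let $B_i$ be the set of score vectors for which $i$ starts a $u$-cycle.
For $k\in G_1\setminus\{i\}$, let $B_{ik}\subset B_i$ be the subset on which this cycle avoids $k$.
Let $\tau_k$ exchange coordinates $i$ and $k$.

For $y\in B_{ik}$, passing to $\tau_ky$ exchanges the period-$t$ opponents of $i$ and $k$ and changes no other match.
The other $\ell-1$ matches of the cycle survive.
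After the exchange, following periods $t_\ell,\dots,t_2$ from $i$ thus leads to the former opponent of $i$, whose period-$t$ opponent is now $k$.
So $\tau_ky$ determines $k$.
The sets $\tau_kB_{ik}$ are therefore disjoint, and
\begin{equation}
\label{eq:disjoint}
\sum_k\Prob(Y\in\tau_kB_{ik})\le1 .
\end{equation}

\medskip
\noindent\textbf{Step 3 (Change of density).}
Partition $G_1$ into at most $1+L_t\sqrt{\log N}$ cells, within each of which the $\mu_i$ differ by at most $(\log N)^{-1/2}$.
Let $k$ be in the cell of $i$, and put $d=\mu_i-\mu_k$.
The density of $Y$ at $\tau_ky$ equals its density at $y$ times $\exp(-d(y_i-y_k))$.
The variable $d(Y_i-Y_k)$ has law $\Nor(d^2,2d^2)$, with $d^2\le1/\log N\le1$.
By the Gaussian tail bound, it exceeds $3$ with probability at most $1/N$.
Hence
\[
\Prob(Y\in B_{ik})\le\exp(3)\,\Prob(Y\in\tau_kB_{ik})+1/N .
\]
Let the cell have $\nu$ members.
On $B_i$, at least $\nu-\ell$ of them are off the cycle.
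Summing over $k$ in the cell and using \eqref{eq:disjoint} gives
\[
(\nu-\ell)\,\Prob(Y\in B_i)\le\exp(3)+1<22 .
\]
So $\Prob(Y\in B_i)\le(\ell+22)/\nu$, and each cell contains at most $\ell+22\le12\ell$ starting points in expectation.
The conditional expectation of the total count is at most $24\ell(1+L_t\sqrt{\log N})$, and also at most $N$.
This proves \eqref{eq:cyclecount}.

\medskip
\noindent\textbf{Step 4 (From cycles to words).}
Let $w\ne\emptyset$ be reduced, and suppose that $(M_w)_{ii}=1$.
Consider the first time $j'$ at which the walk from $i$ along $w$ revisits a player, and let $j$ be the time of the earlier visit.
Nobody is their own opponent, so $j'-j\ge2$.
The player visited at time $j$ starts a cycle for the subword between $j$ and $j'$.
Given $j$, this player determines $i$, because the matchings are bijections.
There are at most $|w|^2/2$ pairs $(j,j')$, and \eqref{eq:cyclecount} applies to each with $\ell\le|w|$.
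This proves the lemma. \qed

\subsection{Slow Drift (End of the Proof of Proposition~\ref{prop:longrun})}
\label{app:slow}

For each $\lambda$, choose a subsequence of horizons along which $(f_{T-n},g_{T-n},v_{T-n})$ converges for every $n\ge1$.
Call the limit $(\hat f_n,\hat g_n,\hat v_n)$ and put $\hat f_0=p_\infty$.
By \eqref{eq:fb},
\[
\hat f_{n-1}=\psi(\hat f_n,\hat v_n),\qquad
\hat g_1=1,\qquad
\hat g_{n+1}=\psi(\hat g_n,\hat v_n),\qquad
\hat v_n^{-1}=\hat f_n^{-1}+\hat g_n^{-1}-1 .
\]
With $e$ and $f$ as in \eqref{eq:ef}, the bounds $f\le f_t\le e_t$ give $f\le\hat f_n\le e$ and $0<\hat v_n\le e$ for $n\ge1$.

Let $K=e/(\beta^2+2e)$ and $K_n=\hat f_n/(\beta^2+\hat f_n+\hat v_n)$.
Subtracting $\psi(\hat f_n,\hat v_n)$ from $e=\psi(e,e)$ gives the identity
\[
e-\hat f_{n-1}=\lambda^2\bigl[(1-K)(1-K_n)(e-\hat f_n)+KK_n(e-\hat v_n)\bigr].
\]
Iterating it yields
\begin{equation}
\label{eq:gapseries}
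e-p_\infty=\sum_{n\ge1}\lambda^2KK_n(e-\hat v_n)\prod_{j=1}^{n-1}\bigl[\lambda^2(1-K)(1-K_j)\bigr].
\end{equation}

Now fix $\beta$ and let $\theta:=\sqrt q/\beta\to0$.
By \eqref{eq:ef}, $e\sim f\sim\beta^2\theta$.
Hence $K$ and $K_n$ equal $\theta(1+o(1))$, and the product in \eqref{eq:gapseries} equals $\exp(-2(n-1)\theta(1+o(1)))$, uniformly in $n$.

Put $y_n:=\beta^2\theta(\hat g_n^{-1}-1)$ and $\theta_n:=\beta^2\theta/(\beta^2+\hat v_n)=\theta+O(\theta^2)$.
The recursion for $\hat g_n$ becomes
\[
y_1=0,\qquad y_{n+1}=\frac{\lambda^2(y_n+\theta_n)}{1+\theta(y_n+\theta_n)} .
\]
Thus $0\le y_n\le n\theta$, and $y_{n+1}=y_n+\theta(1-y_n^2)+O(\theta^2)$ while $n\theta$ stays bounded.
This is an Euler scheme for $y'=1-y^2$, so $y_n\to\tanh x$ when $n\theta\to x$.
Consequently
\[
1-\frac{\hat v_n}{e}\to1-\frac1{1+\tanh x}=\frac{1-\exp(-2x)}2 .
\]
For small $\theta$, the $n$th term of \eqref{eq:gapseries} is at most $2e\theta^2\exp(-(n-1)\theta)$.
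Dominated convergence gives
\[
\frac{e-p_\infty}{e\theta}\to\int_0^\infty\exp(-2x)\,\frac{1-\exp(-2x)}2\,dx=\frac18 .
\]
Since $e\theta\sim q$, the claim follows. \qed

\subsection{The Limit on Sorting (Proof of Lemma~\ref{lem:rank})}
\label{app:rank}

Let $\iota$ be uniform on $\{1,\dots,n\}$ and independent of $Y$.
Then $R_\iota$ is also uniform, and we must bound $\E[x_\iota x'_{R_\iota}]$.
Let $x''$ be $x'$ clipped to $[-B,B]$, and put $x''_{n+1}=0$.
By Cauchy--Schwarz and convergence in $W_2$, replacing $x'$ by $x''$ makes an error whose upper limit in $n$ vanishes as $B\to\infty$.
It suffices to prove the bound for $x''$ with $B$ fixed.

\medskip
\noindent\textbf{Step 1 (Replacing the rank by a function of the score).}
Let $Y'$ be an independent copy of $Y$, and put $R':=1+\#\{j:Y_j'<Y_\iota\}$.
Then $R'$ and $\iota$ are conditionally independent given $Y_\iota$.

Given $\iota=i$ and $Y_i=y$, the variable $R_\iota-1$ is a sum $S$ of independent Bernoulli variables with parameters $\Prob(Y_j<y)$, $j\ne i$.
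The variable $R'-1$ has the law of $S$ plus one more independent Bernoulli variable.
The total variation distance between the two conditional laws is at most that between $S$ and $S+1$.
This equals $\max_k\Prob(S=k)$, because sums of independent Bernoulli variables are unimodal.
By the Berry--Esseen theorem, it is $O(\Var(S)^{-1/2})$.

At least half of the indices satisfy $\mu_j^2\le2\kappa_n$.
Hence $\Var(S)\to\infty$, uniformly in $i$ and in $y$ on compact sets.
Since $Y_\iota$ is tight, the total variation distance between $(\iota,R_\iota)$ and $(\iota,R')$ tends to zero.
Now $x''$ is bounded and $x_\iota$ is bounded in $L^2$.
Thus $\|x''_{R'}\|_2\le r+o(1)$, and
\begin{equation}
\label{eq:rankCS}
\E[x_\iota x''_{R_\iota}]
=\E\bigl[\E[x_\iota\mid Y_\iota]\,x''_{R'}\bigr]+o(1)
\le r\,\bigl\|\E[x_\iota\mid Y_\iota]\bigr\|_2+o(1).
\end{equation}

\medskip
\noindent\textbf{Step 2 (Information in one score).}
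Using $\iota$ and an independent uniform variable, construct $\zeta\sim\Nor(0,r^2)$ with $\|\zeta-x_\iota\|_2\to0$.
The score $Y_\iota$ is $\mu_\iota$ plus standard normal noise independent of $(\iota,\zeta)$.
Write $\mathsf I$ for mutual information.
The data-processing inequality and the fact that a Gaussian law maximizes entropy at a given variance give, as in \cite{Goblick},
\[
\frac12\log\frac{r^2}{\E\Var(\zeta\mid Y_\iota)}
\le\mathsf I(\zeta;Y_\iota)\le\mathsf I(\mu_\iota;Y_\iota)\le\frac12\log(1+\kappa_n).
\]
Hence $\|\E[\zeta\mid Y_\iota]\|_2^2=r^2-\E\Var(\zeta\mid Y_\iota)\le r^2\chi(\kappa_n)^2$.
Replacing $x_\iota$ by $\zeta$ in \eqref{eq:rankCS} costs $o(1)$ and completes the proof. \qed

\end{document}
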